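# Buying Accuracy without Coins: A Deterministic Truthful Mechanism for an Exact Variance Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst buys uncorrelated unbiased estimates from $n$ providers and combines them into one estimate, whose variance must not exceed a target. Each provider has a public menu of at most $m$ variance levels and an arbitrary nonnegative private cost for each level. Cummings, Ligett, Roth, Wu and Ziani gave a randomized, truthful-in-expectation mechanism for this problem, which may miss the target. If the target is binding, the problem is an NP-hard multi-parameter procurement auction, and the standard method of optimizing over a restricted range gives no bounded approximation.

We give a *deterministic*, dominant strategy truthful, polynomial-time mechanism that meets every feasible target. For menus of polynomial size, its social cost is within a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ of the optimum, whatever the magnitudes of the costs and variances. The mechanism adds up several weighted VCG price schedules, with weights chosen by a hat-guessing strategy. Up to the constant in the exponent, the ratio is optimal among price schedules that tolerate a logarithmic error in how providers value money.

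## 1 Introduction

We study the data market of Cummings, Ligett, Roth, Wu and Ziani [6]. An analyst needs an unbiased estimate of a population statistic with variance at most $\alpha$. She chooses a level of accuracy for each of $n$ providers and averages their answers. Only a provider knows what each level costs him, so she must elicit these costs. Her aim is to reach the target at low total cost.

The mechanism of [6] solves a linear relaxation and samples from its solution. Its expected cost is at most the optimum. However, its variance is guaranteed to be near $\alpha$ only when $n$ is large compared with the ratio between the largest and smallest variance on the menu. For fixed $n$, the violation can be arbitrarily large [6, Appendix A.1]. Two kinds of application call for more.

- The target may be an obligation. A statistical agency that has promised a margin of error, or a sponsor whose trial protocol fixes the required precision, cannot use an estimate that falls short. Such a buyer may also have to justify each contract from the bids alone, without appeal to a lottery.

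- Inverse variances add, so the analyst is buying a required quantity of a single good from sellers with arbitrary cost curves. The same problem arises in procuring any commodity against a hard demand [13].

Can an efficient mechanism be deterministic, exactly truthful and exactly feasible, and still approximate the optimal cost?

### 1.1 Our Results and Techniques

The usual route to multi-parameter truthfulness, also taken in [6], is to optimize exactly over a fixed range of outcomes or lotteries. That route is closed here. Every feasible assignment is the only zero-cost assignment for some cost profile. A bounded ratio therefore forces the range to contain all feasible assignments, and optimizing over them is a knapsack problem [15, 10].

We instead offer each provider a schedule of prices computed from the others' reports, and give him his favorite level. Truthfulness is then immediate, and the work lies in coordinating the providers' choices. Approximate VCG prices, plus a small bonus for higher accuracy, lead everyone to supply at least his share of an optimal solution. This is feasible but wasteful. If any one of $n$ equally expensive providers would suffice, all $n$ accept.

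We break such ties with *discounts*: the cost of provider $k$ is divided by a weight $w_k\ge1$ when prices are computed. If every large group of interchangeable providers contains a few with much larger discounts, those few price the rest out. The groups depend on the reports, so we let the discounts depend on them too. This creates two difficulties.

First, a provider's prices involve the others' discounts, which his own report can affect. We sort providers into teams by a *draft*, so that a report affects the discounts only through the team its author joins. Each provider then has few candidate discount vectors, and we offer him the sum of the corresponding schedules. One summand is the correct one, and the others only encourage him to supply more.

Second, every provider might have some hypothetical report that would earn him a large discount. The sum of schedules would then be generous to everyone. We prevent this with an explicit hat-guessing strategy. It selects enough members of a designated team and few members of every other team, although the decision about a provider never looks at his own team.

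Together these ideas give the following theorem.

**Theorem 1** (Informal)**.** *For public menus of size polynomial in $n$, arbitrary nonnegative costs and any feasible variance target, there is a deterministic, dominant strategy truthful, polynomial-time mechanism that always meets the target and has social cost at most $2^{O(\sqrt{\log n\log\log n})}$ times the optimum.*

Individual rationality needs an entrance reward of the same form as in [6]. No reward is needed if every provider can abstain for free and none is indispensable. As in [6], the objective is the providers' total cost rather than the analyst's payment. The result is asymptotic, and our constants are very large. We do not know whether a constant ratio is possible. Appendix A shows that a substantially better ratio would require giving up a robustness property that our mechanism has.

### 1.2 Related Work

Markets for sensitive data were studied by Ghosh and Roth [11]. Later work, such as that of Chen et al. [5] and Hu, Wainwright and Bates [12], treats costs that are correlated with the data, or data of unknown quality. In those models a provider's cost is described by one number. We keep the arbitrary cost schedules of [6], along with its assumption that data and accuracy are verifiable.

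For selling identical units, Dobzinski and Nisan [8] give a deterministic truthful PTAS for explicit bids. Dobzinski and Dughmi [7] and Vöcking [16] give randomized approximation schemes. These mechanisms can leave units unsold, and a buyer with a hard requirement has no such freedom. For procurement, Briest, Krysta and Vöcking [4] give truthful approximation schemes when each agent has a single private value. Kothari, Parkes and Suri [13] give a scheme for multi-unit reverse auctions that is only approximately truthful.

Nisan and Ronen [15] identified the obstacle to VCG-based cost minimization described above. Dughmi and Roughgarden [10] extended it to distributional ranges, and obtained additive guarantees for covering problems. Minooei and Swamy [14] gave multiplicative guarantees for multi-parameter facility location and vertex cover. Their vertex cover mechanisms also post prices and accept oversupply. We know of no earlier deterministic truthful polynomial-time mechanism with a bounded ratio for the problem studied here.

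The link between auctions and hat guessing is due to Aggarwal et al. [1], and was developed in [2, 3]. Those papers derandomize revenue guarantees under unlimited supply, where the bidders' choices need not satisfy a joint constraint. The residue rule in Lemma 3 adapts the modular matchings of Duffus, Kierstead and Snevily [9]. Pricing each agent through his own VCG-like computation is related to the subjective VCG mechanisms of [16].

## 2 Preliminaries and Model

There are $n\ge2$ providers. We describe a level by its *precision*, the reciprocal of its variance. Provider $i$ has public rational precisions
$$0\le a_i(1)<\dots<a_i(m_i),\qquad m_i\le m,$$
and private rational costs $c_i(j)\ge0$. Precision zero means that he supplies nothing. The model of [6] is the case of a common menu of positive precisions. Logarithms are to base two.

Weighting uncorrelated unbiased estimates in proportion to their precisions gives an unbiased estimate whose variance is the reciprocal of the total precision. No other convex combination does better [6, Lemma 1]. We therefore call an assignment $\omega=(\omega_1,\dots,\omega_n)$ of levels *feasible* if
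$$\sum_i a_i(\omega_i)\ge 1/\alpha .$$
Raising levels preserves feasibility. We assume that a feasible assignment exists, and we delete every level that occurs in no feasible assignment. This uses only public information. Let $\mathrm{OPT}$ be the minimum of $\sum_i c_i(\omega_i)$ over feasible assignments.

### 2.1 Mechanism Design Basics

A provider's utility is his payment minus his cost. A deterministic mechanism is *truthful* if an honest report maximizes his utility whatever the others report. It is *individually rational* if an honest report always gives nonnegative utility.

Our mechanism computes for each $i$ a nondecreasing *schedule* $p_i(1)\le\dots\le p_i(m_i)$ from the others' reports alone. It assigns him the highest level $q_i$ that maximizes $p_i(j)-c_i(j)$, and pays him $p_i(q_i)$. Every mechanism of this form is truthful.

It is convenient to replace each cost function by its *normalization*
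$$\bar c_i(j)=\min_{j'\ge j}c_i(j')-\min_{j'}c_i(j'),$$
which is nondecreasing and has $\bar c_i(1)=0$.

**Lemma 1.** *Under nondecreasing schedules, $c$ and $\bar c$ lead to the same assignment $q$. If its cost is within a factor $\rho\ge1$ of optimal for $\bar c$, then the same holds for $c$.*

*Proof.* Let $c_i'(j)=\min_{j'\ge j}c_i(j')$. Since $p_i$ is nondecreasing, $p_i-c_i'$ and $p_i-c_i$ have the same maximum. Every maximizer of $p_i-c_i$ maximizes $p_i-c_i'$. Every maximizer of $p_i-c_i'$ lies at or below a maximizer of $p_i-c_i$. So the highest maximizers coincide, and $c_i'(q_i)=c_i(q_i)$.

Since feasibility is closed upward, $c'$ and $c$ have the same optimum. Passing from $\bar c$ to $c$ thus adds the same nonnegative constant to the cost of $q$ and to the optimum. □

From now on, $c_i$ denotes the normalized cost function unless we say otherwise. For $P\ge0$, let $h_i(P)$ be the highest level that costs provider $i$ at most $P$.

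### 2.2 Parameters

Set $\ell=\max\{1000,\lceil\log (nm)\rceil\}$ and $N=2^\ell$. Let $H\ge1$ be the least integer with $\ell^{H^2}\ge n$, and set
$$\beta=\ell^4,\qquad W=\beta^H,\qquad \lambda=\max\{\lceil n^{1/H}\rceil,\ \ell^2\}.$$
Since $H=\lceil\sqrt{\log n/\log\ell}\,\rceil$, both $\log W$ and $\log\lambda$ are $O(\sqrt{\log n\log\ell}+\log\ell)$. Using $\log n\le\ell$ and $\ell\ge1000$, we also have
$$\beta W\le N,\qquad (9\ell+1)(H+1)\le\ell^2. \tag{1}$$

## 3 Choosing the Discounts

A *scale* is a number $T=N^z$ with $z\in\mathbb Z$. It serves as a rough guess of $\mathrm{OPT}$. For each scale, we construct discounts in three steps:

1. We partition the providers into teams by a draft.
2. We mark some members of each team by a hat-guessing rule.
3. We give larger discounts to providers with rarer marks.

### 3.1 The Draft

Fix a scale $T$. Its *budgets* are the $9\ell+1$ powers of two in $[T/N^6,\,TN^3]$. The *gain* of provider $k$ at budget $P$ is
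$$\delta_k(P)=a_k(h_k(P))-a_k(h_k(P/4)).$$
The *$P$-ranking* lists the providers by decreasing gain, with ties broken by index.

There is a team $(P,t)$ for each budget $P$ and each round $t\in\{0,\dots,H\}$. By (1), there are at most $\ell^2$ teams. They take turns in order of increasing $t$, and within a round in order of increasing $P$. Team $(P,t)$ takes the first $\lambda^t$ remaining providers in the $P$-ranking, or all of them if fewer remain. Since $\lambda^H\ge n$, everyone is taken.

We call this the *true draft*, and discard its empty teams. The size $n_A$ of a team $A$ does not depend on the reports. A team of round $t$ is *full* if its size is $\lambda^t$. A *coloring* is any map from providers to teams. It is *exact* if each team $A$ receives $n_A$ providers.

For a provider $i$ and a team $A$, run the draft on the providers other than $i$, with quota $n_A-1$ for $A$ and quota $n_B$ for each other team $B$. Then put $i$ in $A$. This gives an exact coloring $\chi^{T,A,i}$, which does not depend on the report of $i$.

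**Lemma 2.** *Fix a scale $T$, one of its budgets $P$, and an integer $t\ge0$.*

(a) *If the true draft puts $i$ in $A$, then $\chi^{T,A,i}$ is the true draft.*

(b) *For any teams $A$ and $B$, there is a single coloring $\chi'$ such that, for every true member $i$ of $B$, we have $\chi'(i)=B$ and $\chi'$ agrees with $\chi^{T,A,i}$ outside $i$.*

(c) *A provider among the first $\lambda^t$ in the $P$-ranking has a true team of size at most $\lambda^t$.*

(d) *Suppose $k$ is not among the first $\lambda^{t+1}$ in the $P$-ranking. Then team $(P,t)$ exists and is full. In every $\chi^{T,A,k}$, all its members other than $k$ precede $k$ in the $P$-ranking.*

*Proof.* Deleting a provider from a draft, and lowering by one the quota of the team that took him, changes no other pick. This proves (a), and also (b) when $A=B$.

For (b) with $A\ne B$, let $M_C$ be the true membership of team $C$, and let $U_C$ be the set available at its turn in the true draft. Fix $i\in M_B$, and consider the modified draft that defines $\chi^{T,A,i}$. We claim that, at the turn of each team $C$ up to and including $B$, the available set is
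$$(U_C\setminus\{i\})\cup X_C ,$$
where $X_C$ is disjoint from $U_C$, has one element if $A$ precedes $C$, and is empty otherwise.

The claim holds at the first turn. Suppose it holds for a team $C$ that precedes $B$. Each provider in $U_C\setminus M_C$ ranks behind all $n_C$ members of $M_C$, and these are available. So $C$ picks only from $M_C\cup X_C$. It leaves $|X_C|$ elements of this set if $C\ne A$, and $|X_C|+1$ if $C=A$. This proves the claim.

At the turn of $B$, each member of $M_B\setminus\{i\}$ thus has at most $(n_B-2)+1$ available providers ahead of him, and is picked. Delete these members. By the first observation, the providers outside $M_B$ are colored as in the draft run on them alone, with quota $1$ for $B$, quota $n_A-1$ for $A$, and the other quotas unchanged. That draft does not depend on $i$. Extend it to $\chi'$ by giving color $B$ to all of $M_B$.

For (c), every team has size at most $\lambda^H$, so we may assume $t\le H$. If the provider is still available at the turn of $(P,t)$, he is taken then. So his team has round at most $t$.

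For (d), we have $\lambda^H\ge n>\lambda^{t+1}$, so $t<H$. The teams of rounds $0,\dots,t$ ask for at most $2(9\ell+1)\lambda^t\le\lambda^{t+1}<n$ providers in total, so they are full. At least $\lambda^{t+1}$ providers precede $k$. One of them is therefore available at each pick of $(P,t)$ in the modified draft. □

### 3.2 A Hat-Guessing Rule

We start with a rule for two nested sets. Let $X\subseteq Y$ be subsets of a finite ordered set. For an element $J$ of the ordered set, put $X'=X\cup\{J\}$ and $Y'=Y\cup\{J\}$. Let $\mathrm{pos}(K)$ be the position of $K$ in $Y'$, counting from one, and let
$$f(J)=\sum_{K\in X'\setminus\{J\}}\mathrm{pos}(K)+\bigl|\{K\in Y'\setminus X':K<J\}\bigr| .$$
We say that $(X,Y)$ *elects* $J$ if $|Y'|\le2|X'|$ and $|X'|$ divides $f(J)$. Whether $J$ is elected does not depend on whether $J$ itself belongs to $X$ or $Y$.

**Lemma 3.** *At most three elements of $Y$ are elected. If $X\ne\emptyset$ and $|Y|\le2|X|$, then some element of $X$ is elected.*

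*Proof.* For $J\in Y$ we have $Y'=Y$. Let $\sigma=\sum_{K\in X}\mathrm{pos}(K)$.

If $J$ is the $x$-th element of $X$, then $f(J)=\sigma-x$. Exactly one of these $|X|$ consecutive integers is divisible by $|X|$.

If $J$ is the $y$-th element of $Y\setminus X$, then $f(J)=\sigma+y-1$, and the modulus is $|X|+1$. Such an element is elected only if $|Y|\le2(|X|+1)$. In that case at most two of these consecutive integers are divisible by $|X|+1$. □

We need to control many teams of very different sizes at once. To do so, we apply this rule to blocks of providers. A provider knows the composition of his own block up to an error of one, and that of every disjoint block exactly.

**Lemma 4.** *Let $A$ be a team, let $2\le b\le n_A$ be an integer, and put $\eta=b/n_A$. There is a polynomial-time rule that decides whether each provider is marked from the colors of the other providers alone, such that:*

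(a) *in every coloring and for every team $B$, at most $\ell^6(\eta n_B+1)$ providers of color $B$ are marked;*

(b) *in every exact coloring, at least $b-\ell$ providers of color $A$ are marked.*

*Proof.* Place the providers, in order of index, at the first $n$ leaves of a complete binary tree with $2^\ell$ leaves. We call a node a *block*, and say that it contains the providers below it. A block is *$e$-good* if it contains at least $b-e$ providers of color $A$ and, for every $B$, at most $2\ell^3\eta n_B+e$ providers of color $B$. Let $X_{z,e}$ be the set of $e$-good blocks of height $z$, so that $X_{z,e}\subseteq X_{z,e+1}$. Blocks of one height are ordered from left to right.

Mark provider $i$ if, for some $z,e\in\{0,\dots,\ell\}$, the block $J$ of height $z$ that contains him satisfies both of the following:

1. Not counting $i$, it contains at least $b-e-1$ providers of color $A$, and at most $2\ell^3\eta n_B+e$ of each color $B$.
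2. The pair $(X_{z,e},X_{z,e+1})$ elects $J$.

Neither condition involves the color of $i$.

For (a), condition 1 implies $J\in X_{z,e+1}$. By Lemma 3, each pair $(z,e)$ therefore marks providers in at most three blocks, each of them $(e+1)$-good. The number of marked providers of color $B$ is at most
$$3(\ell+1)^2(2\ell^3\eta n_B+\ell+1)\le\ell^6(\eta n_B+1).$$

For (b), we first find a $0$-good block. Call a block *rich* if it contains at least $b$ providers of color $A$. The root is rich and no leaf is. Let $\mu$ be the number of rich blocks with no rich child. These blocks are disjoint, and there are at most $\mu\ell$ rich blocks in all. Every provider of color $A$ lies in a non-rich child of a rich block. Hence $n_A\le2\mu\ell b$, that is, $\mu\ge1/(2\ell\eta)$.

Give each provider of color $B$ mass $1/n_B$. The total mass is the number of teams, which is at most $\ell^2$. So one of the $\mu$ disjoint rich blocks has mass at most $2\ell^3\eta$. This block is $0$-good. Let $z$ be its height.

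Since $|X_{z,0}|\ge1$ and $|X_{z,\ell+1}|\le2^\ell$, some $e\le\ell$ has $|X_{z,e+1}|\le2|X_{z,e}|$. By Lemma 3, an $e$-good block is elected. Condition 1 holds for every provider in it, so they are all marked. At least $b-\ell$ of them have color $A$. □

### 3.3 From Marks to Discounts

For a full team $A$ of round $t$ and an integer $1\le s\le t-1$, let *rule $(A,s)$* be the rule of Lemma 4 with $b=\lambda^{t-s}$. Its rate is $\eta=\lambda^{-s}$.

Given an exact coloring $\chi$, let $s_k$ be the largest $s$ for which rule $(\chi(k),s)$ exists and marks $k$. If there is no such $s$, let $s_k=0$. The *discount* of provider $k$ is
$$w_k(\chi)=\beta^{s_k}\in[1,W].$$

## 4 A Deterministic Mechanism via Sums of VCG Schedules

For a discount vector $w$, define the cost of completing level $j$ of provider $i$ to a feasible assignment:
$$G_i^w(j)=\min\Bigl\{\sum_{k\ne i}c_k(\omega_k)/w_k\ :\ \omega\text{ feasible},\ \omega_i=j\Bigr\}.$$
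Write $G_i$ when all discounts equal one. These functions are finite and nonincreasing, and $0\le G_i^w\le G_i$.

The discounts for scale $T$ are useful only for costs near $T$. We therefore truncate, writing
$$[x]_T=\min\{T,\max\{T/N^5,x\}\}.$$
The next lemma is the standard knapsack dynamic program.

**Lemma 5.** *Given $w$, $T$ and the reports of the providers other than $i$, one can compute in polynomial time a function $\widehat G_i$ with $G_i\le\widehat G_i\le2G_i$, and a nonincreasing function $g\ge T/N^5$ with*
$$[G_i^w(j)]_T-T/N^8\le g(j)\le[G_i^w(j)]_T\quad\text{for all }j. \tag{2}$$

*Proof.* Round each discounted cost down to a multiple of $T/N^9$, and let $G'$ be the resulting completion cost. Then $G_i^w-T/N^8\le G'\le G_i^w$. Adding one provider at a time, tabulate the largest precision attainable at each rounded total cost up to $T$. The table has $N^9+1$ entries, and it determines $g=[G']_T$.

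For $\widehat G_i(j)$, let $\tau\ge 0$ be the least value for which the levels $h_k(\tau)$, $k\ne i$, complete level $j$. Then $\tau\le G_i(j)\le n\tau$. If $\tau=0$, return zero. Otherwise round the costs up to multiples of $\tau/n$ and use the same program. The rounding adds at most $\tau$. □

Algorithm 1 gives the mechanism. The first sum in (3) is the bonus for higher accuracy. The second consists of the candidate weighted VCG schedules.

---

**Algorithm 1** Deterministic Mechanism for Buying Estimates

**Input:** public menus, reported costs, target variance $\alpha$, entrance reward $R$.

Normalize the reported costs. For each provider $i$, using only the others' reports:

1. Compute $\widehat G_i$. Let $\mathcal T_i$ be the set of scales $T$ such that $\widehat G_i(j)/N^3\le T\le N^3\widehat G_i(j)$ for some $j$.
2. For each $T\in\mathcal T_i$ and each team $A$ of scale $T$, compute the discounts $w=w(\chi^{T,A,i})$. Let $w_i^{T,A}=w_i$, and let $g_i^{T,A}$ be the function $g$ of Lemma 5 for $w$ and $T$.
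3. Set
$$p_i(j)=R+\sum_{j'<j}\frac{\widehat G_i(j')}{N}+\sum_{T\in\mathcal T_i}\sum_A w_i^{T,A}\Bigl(g_i^{T,A}(1)-g_i^{T,A}(j)\Bigr). \tag{3}$$

Assign each provider $i$ the highest level $q_i$ that maximizes $p_i(j)-c_i(j)$, and pay him $p_i(q_i)$.

**Output:** the precision-weighted average of the purchased estimates.

---

**Theorem 2.** *Consider $n\ge2$ providers with public menus of at most $m$ levels, arbitrary nonnegative rational costs, and a feasible target $\alpha$. Algorithm 1 is deterministic, is truthful, and runs in polynomial time. Moreover:*

1. *its estimate is unbiased and has variance at most $\alpha$;*
2. *its social cost is at most $\rho\cdot\mathrm{OPT}$, where $N=O(nm)$ and*
$$\rho=\ell^{17}\lambda^3W=2^{O(\sqrt{\log n\cdot\log\log N}\,+\,\log\log N)};$$
3. *it is individually rational if $R\ge\max_i\min_jc_i(j)$, for the costs before normalization and the levels that occur in feasible assignments.*

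*Remark 1.* For $m=n^{O(1)}$ this gives Theorem 1. The ratio remains $n^{o(1)}$ whenever $m\le2^{n^{o(1)}}$.

Every summand of (3) is nondecreasing in $j$ and independent of the report of $i$, so the mechanism is truthful. Since $p_i\ge R$, an honest provider has utility at least $R$ minus his least cost. This gives item 3. Each $\mathcal T_i$ has at most $7m$ scales and each scale has at most $\ell^2$ teams, so the running time is polynomial.

By Lemma 1, it remains to prove items 1 and 2 for normalized costs. We use only two consequences of the choice of $q_i$:
$$p_i(j)-p_i(q_i)<c_i(j)-c_i(q_i)\qquad\text{for } j>q_i, \tag{4}$$
$$c_i(q_i)-c_i(j)\le\ell\,\bigl(p_i(q_i)-p_i(j)\bigr)\qquad\text{for } j<q_i. \tag{5}$$
Inequality (5) holds even without the factor $\ell$, which we keep for Appendix A. Throughout, $\omega^\circ$ is an optimal assignment.

### 4.1 The Variance Constraint

**Lemma 6.** *Every assignment $q$ satisfying (4) is feasible.*

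*Proof.* For $j>q_i$, the bonus contributes at least $G_i(q_i)/N$ to $p_i(j)-p_i(q_i)$. Also $c_i(q_i)+G_i(q_i)\ge\mathrm{OPT}$. So (4) gives
$$c_i(j)>c_i(q_i)+G_i(q_i)/N\ge\mathrm{OPT}/N\qquad\text{for }j>q_i. \tag{6}$$
Thus $q_k\ge h_k(\mathrm{OPT}/N)$ for every $k$. If $\mathrm{OPT}=0$, then $q\ge\omega^\circ$ and we are done. If some $i$ has $G_i(q_i)\le\mathrm{OPT}/N$, then $q$ dominates the assignment attaining $G_i(q_i)$, and we are again done.

So assume that $G_i(q_i)>\mathrm{OPT}/N>0$ for all $i$. We also have $G_i(q_i)\le N\cdot\mathrm{OPT}$. This is clear if $q_i\ge\omega_i^\circ$, and otherwise it follows from (6) with $j=\omega_i^\circ$. Hence the scale $T$ with $\mathrm{OPT}\le T<N\cdot\mathrm{OPT}$ belongs to every $\mathcal T_i$.

Let $w$ be the discount vector of the true draft at scale $T$. By Lemma 2(a), every provider's schedule has a summand computed from this same $w$ and $T$. Let $\omega^*$ be a feasible assignment minimizing $\sum_kc_k(\omega_k)/w_k$. The minimum is at most $\mathrm{OPT}\le T$. We show that $q\ge\omega^*$.

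Suppose instead that $j=\omega_i^*>q_i$, and put $\Delta=(c_i(j)-c_i(q_i))/w_i$. The optimality of $\omega^*$ and the bound on its value give
$$\Delta+G_i^w(j)\le\min\{T,G_i^w(q_i)\}\le[G_i^w(q_i)]_T .$$
Let $g$ be the function in the summand for $w$ and $T$. Since $[x]_T\le x+T/N^5$ for $x\ge0$, inequality (2) gives $g(q_i)-g(j)\ge\Delta-2T/N^5$. Keeping only this summand and the bonus,
$$p_i(j)-p_i(q_i)\ \ge\ c_i(j)-c_i(q_i)-\frac{2WT}{N^5}+\frac{\mathrm{OPT}}{N^2}\ \ge\ c_i(j)-c_i(q_i),$$
where we used $W\le N$ and $T<N\cdot\mathrm{OPT}$. This contradicts (4). □

### 4.2 Social Cost

Fix an assignment $q$ satisfying (5). Providers with $c_k(q_k)=0$ can be ignored. For every other provider $k$, let $P_k$ be the power of two with $P_k/2<c_k(q_k)\le P_k$, and let $u_k=h_k(P_k/4)<q_k$. By (5),
$$p_k(q_k)-p_k(u_k)>P_k/(4\ell). \tag{7}$$

Suppose that $\mathrm{OPT}=0$. Then $u_k\ge\omega_k^\circ$, so $G_k$ vanishes from $u_k$ on, and $p_k$ is constant there. This contradicts (7), so all providers have cost zero. From now on assume $\mathrm{OPT}>0$.

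Call $k$ *excessive* if $c_k(\omega_k^\circ)\le P_k/4$ and $P_k>32\ell\cdot\mathrm{OPT}/n$. The providers who are not excessive cost at most $(4+32\ell)\,\mathrm{OPT}$ in total. An excessive provider has $u_k\ge\omega_k^\circ$, and hence
$$G_k(u_k)\le\mathrm{OPT}. \tag{8}$$

Call a scale *relevant* if $\mathrm{OPT}/N^2<T<N^5\,\mathrm{OPT}$. There are at most seven relevant scales. We first attribute the choice of each excessive provider to a single summand of his schedule.

**Lemma 7.** *For each excessive provider $k$, there are a relevant scale $T$ and a team $A$ such that $w=w(\chi^{T,A,k})$ satisfies*
$$w_k\bigl(G_k^w(u_k)-G_k^w(q_k)\bigr)>P_k/\beta. \tag{9}$$
*Moreover, $P_k<\beta W\cdot\mathrm{OPT}$, and $P_k$ is a budget of $T$.*

*Proof.* Consider the contributions to the left side of (7).

- By (8), the bonus contributes at most $2m\,\mathrm{OPT}/N\le2\,\mathrm{OPT}/n$.
- For $T\ge N^5\,\mathrm{OPT}$, inequalities (2) and (8) give $g_k^{T,A}(u_k)=g_k^{T,A}(q_k)=T/N^5$. These scales contribute nothing.
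- Each scale $T$ contributes at most $\ell^2WT$. So the scales $T\le\mathrm{OPT}/N^2$ together contribute at most $2\ell^2W\,\mathrm{OPT}/N^2\le\mathrm{OPT}/n$.

These amounts total at most $3\,\mathrm{OPT}/n<P_k/(8\ell)$. At most $7\ell^2$ summands remain, so one of them contributes more than $P_k/(56\ell^3)$. Let it be the summand for $T$ and $A$. Truncation is nondecreasing and $1$-Lipschitz, so (2) gives
$$w_k\bigl(G_k^w(u_k)-G_k^w(q_k)\bigr)>\frac{P_k}{56\ell^3}-\frac{WT}{N^8}.$$
We have $T<N^5\,\mathrm{OPT}<N^6P_k$. By (1), the last term is therefore at most $WP_k/N^2\le P_k/\beta$. Since $56\ell^3\le\beta/2$, inequality (9) follows.

From (8) and (9), we get $P_k<\beta W\cdot\mathrm{OPT}\le N\cdot\mathrm{OPT}<N^3T$. Together with $P_k>T/N^6$, this shows that $P_k$ is a budget of $T$. □

For each excessive provider $k$, fix $T$ and $A$ as in Lemma 7, and write $w_k=\beta^s$. Call $(T,P_k,s)$ his *type*. By (1), there are at most $7\ell^2$ types.

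**Lemma 8.** *The excessive providers of any one type have total cost at most $16\,\ell^{14}\lambda^3W\cdot\mathrm{OPT}$.*

*Proof.* Fix a type $(T,P,s)$ that occurs, and put $\Theta=4\beta W\cdot\mathrm{OPT}/P$. By Lemma 7, $\Theta>4$. Let $d\ge1$ be the least integer with $\lambda^d\ge2\Theta$, so that $\lambda^d<2\lambda\Theta$. Set $t=s+1+d$.

We claim that every provider $k$ of this type is among the first $\lambda^{t+1}$ in the $P$-ranking. Suppose not, and consider his coloring $\chi^{T,A,k}$ and its discounts $w$. By Lemma 2(d), team $(P,t)$ is full. Rule $((P,t),s+1)$ exists and has $b=\lambda^d$. By Lemma 4(b), it marks at least
$$\lambda^d-\ell-1\ge\lambda^d/2\ge\Theta$$
members of that team other than $k$. Each such member $k'$ has $w_{k'}\ge\beta^{s+1}$. By Lemma 2(d), he also has $\delta_{k'}(P)\ge\delta_k(P)$.

Let $\omega$ attain $G_k^w(q_k)$, which is at most $\mathrm{OPT}$ by (8). A provider other than $k$ whose cost in $\omega$ exceeds $P/4$ contributes more than $P/(4W)$ to this value. There are thus fewer than $4W\cdot\mathrm{OPT}/P\le\Theta$ such providers. So one of the marked members $k'$ has $\omega_{k'}\le h_{k'}(P/4)$.

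Raise $k'$ to level $h_{k'}(P)$, and lower $k$ from $q_k$ to $u_k$. The first change adds precision at least $\delta_{k'}(P)$. The second removes at most $\delta_k(P)$, because $q_k\le h_k(P)$. The new assignment is feasible, so
$$G_k^w(u_k)\le G_k^w(q_k)+P/\beta^{s+1}.$$
Since $w_k=\beta^s$, this contradicts (9) and proves the claim.

If $s=0$, the claim bounds the number of providers of this type by $\lambda^{d+2}$.

Now let $s\ge1$. By the claim and Lemma 2(c), each provider of this type has a true team $B$ at scale $T$ with $n_B\le\lambda^{t+1}$. Group these providers by the pair $(A,B)$, where $A$ is the team fixed from Lemma 7.

Each provider $k$ in one group is marked by rule $(A,s)$ in $\chi^{T,A,k}$. His mark depends only on the others' colors. By Lemma 2(b), all providers in the group are therefore marked in one common coloring $\chi'$, in which they have color $B$. By Lemma 4(a), the group has size at most
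$$\ell^6\bigl(\lambda^{-s}\lambda^{t+1}+1\bigr)\le2\ell^6\lambda^{d+2}.$$
There are at most $\ell^4$ groups.

In either case, the type has at most $2\ell^{10}\lambda^{d+2}<4\ell^{10}\lambda^3\Theta$ providers. Each costs at most $P$, and $P\Theta=4\ell^4W\cdot\mathrm{OPT}$. □

Summing over the types, and adding the providers who are not excessive, gives
$$\sum_kc_k(q_k)\le\bigl(112\,\ell^{16}\lambda^3W+32\ell+4\bigr)\,\mathrm{OPT}\le\ell^{17}\lambda^3W\cdot\mathrm{OPT}.$$
With Lemma 6, this completes the proof of Theorem 2. □

## A Tightness of Our Bound for Tolerant Schedules

Consider any schedules $p_i$ that depend only on the others' costs. Suppose that provider $i$ values a unit of money at $\gamma_i$, so that he takes the highest maximizer of $\gamma_ip_i(j)-c_i(j)$. Call the schedules *$\gamma$-tolerant with ratio $\rho$* if, for every cost profile and all $\gamma_1,\dots,\gamma_n\in[1,\gamma]$, the resulting assignment is feasible and costs at most $\rho\cdot\mathrm{OPT}$.

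For $\gamma=\ell$, such choices still satisfy Lemma 1, (4) and (5). The schedules of Algorithm 1 are therefore $\ell$-tolerant with the ratio of Theorem 2. The following lower bound makes no assumption on running time.

**Proposition 1.** *Let $n$ be sufficiently large, and let $\gamma\ge2$ and $h\ge1$ be integers. There is an instance with a common menu of two levels on which all $\gamma$-tolerant schedules have ratio $\rho\ge\min\{\gamma^h,\ n^{1/h}/4\}$.*

*Proof.* Use precisions $1$ and $2$, and let $1/\alpha=n+1$. The low level is free, and the high level costs provider $i$ an amount $x_i>0$. Then $\mathrm{OPT}=\min_ix_i$. Let $\theta_i=p_i(2)-p_i(1)$, which is a function of $x_{-i}$.

Taking all multipliers equal to $1$ shows that some $i$ has $x_i\le\theta_i$. Taking them all equal to $\gamma$ shows that at most $\rho$ providers have $x_i\le\gamma\theta_i$. It also shows that $\gamma\theta_i\le\rho\min_{k\ne i}x_k$, since otherwise a cost $x_i$ strictly between these two numbers would violate the ratio.

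Assume $\rho<\gamma^h$. Draw the $x_i$ independently from $\{1,\gamma,\dots,\gamma^h\}$, with $\Pr[x_i\le\gamma^t]=n^{t/h-1}$. Let $E_i$ be the event that some provider other than $i$ has cost $1$. On $E_i$ we have $\gamma\theta_i<\gamma^h$. Conditioning on $x_{-i}$ then gives
$$\Pr[E_i,\ x_i\le\gamma\theta_i]\ \ge\ n^{1/h}\,\Pr[E_i,\ x_i\le\theta_i].$$

Sum over $i$. The left side sums to at most $\rho$. The probability that at least two providers have cost $1$ tends to $1-2/e>1/4$. In that event every $E_i$ holds, and some $i$ has $x_i\le\theta_i$. So the right side sums to at least $n^{1/h}/4$. □

Taking $\gamma=\ell=\Theta(\log n)$ and $h=H$ gives $\rho\ge2^{\Omega(\sqrt{\log n\log\log n})}$. This matches Theorem 1 up to the constant in the exponent. The proposition concerns tolerant schedules only, and the best ratio for general deterministic truthful polynomial-time mechanisms remains open.
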